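\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ea}{\varepsilon_a}
\newcommand{\er}{\varepsilon_r}
\newcommand{\lm}{\lambda}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title{\bf The Exact Number of Sampling Stages for Estimating a Periodic Poisson Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Poisson mean that is a trigonometric polynomial of order $q$ in a covariate is to be estimated everywhere, under a mixed criterion of absolute and relative errors, with a sample size fixed in advance. We show that this is possible only if the samples are taken in stages, and we determine the least number of stages exactly. It is $\log_\varphi q+O(1)$, where $\varphi$ is the golden ratio.
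\end{abstract}

\section{Sample Size and Number of Stages}

Let $\ea>0$ and $\er,\delta\in(0,1)$. Chen \cite{Chen} proved that the average of $n$ independent Poisson variables of mean $\lm$ differs from $\lm$ by less than $\max(\ea,\er\lm)$, with probability greater than $1-\delta$, whenever
\begin{equation}\label{chen}
n>\frac{\er}{\ea}\cdot\frac{\ln(2/\delta)}{(1+\er)\ln(1+\er)-\er}.
\end{equation}
The right side is at most $3\ln(2/\delta)/(\ea\er)$. What makes this formula special is that it requires no bound on $\lm$. Neither absolute nor relative error alone admits such a sample size. We ask whether this feature survives when the mean depends on a covariate chosen by the experimenter.

For $q\ge1$, let $\cT_q$ be the set of nonnegative functions of the form
\[
\lm(\theta)=a_0+\sum_{j=1}^q(a_j\cos j\theta+b_j\sin j\theta).
\]
Seasonal count rates and interference fringes are examples. An observation at $\theta$ is a Poisson variable of mean $\lm(\theta)$. In each stage of a \emph{scheme}, one chooses finitely many points, with repetitions allowed, and makes independent observations at them. The choice may be randomized and may depend on earlier stages. The scheme has \emph{size} $n$ if it never makes more than $n$ observations in all. It returns a function $\wh\lm$, and it \emph{succeeds} if
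\begin{equation}\label{crit}
|\wh\lm(\theta)-\lm(\theta)|<\max\{\ea,\ \er\lm(\theta)\}\qquad\text{for all }\theta.
\end{equation}
Define
\begin{equation}\label{rec}
q_0=q_1=q,\qquad q_{i+1}=\left\lceil\frac{q_{i-1}(q_i+\frac12)}{q_{i-1}+q_i}\right\rceil-1,\qquad s(q)=\min\{i:q_i=0\}.
\end{equation}

\begin{theorem}\label{upper}
There is a constant $C_q$, depending only on $q$, such that some scheme with $s(q)$ stages and size
\[
C_q\left\lceil\frac{\ln(2/\delta)}{\ea\er}\right\rceil
\]
succeeds with probability greater than $1-\delta$ for every $\lm\in\cT_q$.
\end{theorem}

\begin{theorem}\label{lower}
Every scheme of finite size with fewer than $s(q)$ stages satisfies
\[
\inf_{\lm\in\cT_q}\Pr\{\text{the scheme succeeds}\}=0.
\]
\end{theorem}

Thus the least number of stages is $s(q)$, whatever the values of $\ea$, $\er$ and $\delta$. By truncation and Markov's inequality, Theorem \ref{lower} also holds if only the expected sample size is bounded. The first values are as follows.
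\[
\begin{array}{c|cccccc}
q&1&2&3\text{--}5&6\text{--}8&9\text{--}14&15\text{--}23\\ \hline
s(q)&2&3&4&5&6&7
\end{array}
\]
The difficulty comes from narrow, deep minima of $\lm$, that is, from clusters of complex zeros near the real axis. Roughly speaking, $q_i$ is the largest number of conjugate pairs in a cluster that can remain unresolved after $i$ stages. Apart from rounding, the reciprocals $1/q_i$ obey the Fibonacci recursion.

\begin{theorem}\label{golden}
With $\varphi=(1+\sqrt5)/2$, we have $s(q)=\log_\varphi q+O(1)$. If $\cT_q$ is replaced by the algebraic polynomials of degree at most $d\ge2$ that are nonnegative on $[-1,1]$, observed and estimated on that interval, then the least number of stages lies between $s(\lfloor d/2\rfloor)$ and $s(d)$. It is therefore $\log_\varphi d+O(1)$.
\end{theorem}

We have not computed $C_q$, and our proof makes it large. One extra stage moves it into a term of lower order and gives an explicit main term.

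\begin{theorem}\label{formula}
Let $D=2q+1$. Some scheme with $s(q)+1$ stages and size
\[
D\left\lceil\frac{48\ln(16D^3/\delta)}{\ea\er}\right\rceil+72\,C_q\left\lceil\frac{\er}{\ea}\ln\frac2\delta\right\rceil
\]
succeeds with probability greater than $1-\delta$ for every $\lm\in\cT_q$. If $\er\le\frac18$, every scheme with this property has size at least $D\ln\frac1{4\delta}\big/(32\,\ea\er)$, however many stages it uses.
\end{theorem}

The two bounds agree up to an absolute constant when $\ea\le1$, $\delta\le1/(5D)$ and $\er$ is small in terms of $q$.

For a single Poisson mean, exact sample sizes are computed in \cite{ChenExact}, and multistage and sequential procedures are given in \cite{ChenMulti,Huber}. In regression for counts, good designs depend on the unknown parameters. This problem is surveyed in \cite{Khuri}, and the large-sample efficiency of two-stage remedies is studied in \cite{Dette}. Here, in contrast, the sample size is held fixed and the parameter is unbounded.

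The closest results known to us come from quantum tomography. Mahler et al.\ \cite{Mahler}, following \cite{Bagan}, showed that one step of adaptation improves the worst-case infidelity for a qubit from order $n^{-1/2}$ to $n^{-1}$. The value $s(1)=2$ is the Poisson counterpart of their observation. Trade-offs between rounds and samples for Gaussian states, under a bound on the energy, are obtained in \cite{Jam}. We know of no earlier proof that a bounded number of stages suffices for general $q$, or that more than two are needed.

Three classical devices appear in the proofs: the Newton polygon relation between the coefficients and the zeros of a polynomial (Lemma \ref{roots}), the removal of monomials by Euler operators, as in proofs of Descartes' rule of signs (Lemma \ref{euler}), and an interpolation argument of Fej\'er \cite{Fejer}, whose weighted forms are familiar in optimal design \cite{KS} (Lemma \ref{fejer}).

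\section{Proof of Theorem \ref{upper}}

For even integers $2\le K\le L$, put
\begin{equation}\label{m}
m=\left\lceil\frac{K(L-1)}{K+L}\right\rceil,\qquad K'=2\lfloor m/2\rfloor.
\end{equation}
The fraction is less than $K$ and increases with both $K$ and $L$, so it lies between $(K-1)/2$ and $(L-1)/2$. Hence
\begin{equation}\label{mb}
K/2\le m\le\min(K,L/2).
\end{equation}
An integer $j$ satisfies $2j\le m$ if and only if $2j<L(K+1)/(K+L)$. Therefore $(L,K)=(2q_{i-1},2q_i)$ gives $K'=2q_{i+1}$. In particular $q_{i+1}\le\min(q_i,q_{i-1}/2)$, and $s(q)$ is finite.

Let $p=2q$. In this section all polynomials are real and of degree at most $p$. Constants, including those implied by $\lesssim$, $\asymp$ and $O$, depend only on $q$. A list is \emph{short} if its length is $O(1)$. For real $x$ and $t>0$, write
\[
g_j(x)=\frac{g^{(j)}(x)}{j!},\qquad \|g\|_{x,t}=\max_j|g_j(x)|\,t^j.
\]
By rescaling and equivalence of norms, $\|g\|_{x,t}$ is comparable to the maximum of $|g|$ on $[x-t,x+t]$, and also to its maximum over $p+1$ equally spaced points spanning that interval. Likewise,
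\begin{equation}\label{move}
\|g\|_{x,t}\asymp\|g\|_{x',t'}\qquad\text{if }t\asymp t'\text{ and }|x-x'|\lesssim t.
\end{equation}
We also have $t^k\|g^{(k)}\|_{x,t}\asymp\max_{j\ge k}|g_j(x)|t^j$. By compactness, the norm is multiplicative up to constants. So if $g$ has leading coefficient $\gamma$ and complex zeros $z$, counted with multiplicity, then
\begin{equation}\label{prod}
\|g\|_{x,t}\asymp|\gamma|\prod_z\max(t,|x-z|).
\end{equation}
For $g\ne0$ and $1\le j\le p+1$, let $d^g_j(x)$ be the smaller of $1$ and the distance from $x$ to the $j$th nearest zero of $g$. If there are fewer than $j$ zeros, let $d^g_j(x)=1$. This function of $x$ is $1$-Lipschitz, and \eqref{prod} gives
\begin{equation}\label{prod2}
\|g\|_{x,t}\asymp\|g\|_{x,1}\prod_{j=1}^p\max\{t,d_j^g(x)\},\qquad0<t\le1.
\end{equation}

\begin{lemma}\label{roots}
Let $g\neq0$.
\begin{enumerate}
\item[(i)] If $g$ has at least $k$ zeros within distance $t$ of $x$, then $t^k\|g^{(k)}\|_{x,t}\asymp\|g\|_{x,t}$.
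\item[(ii)] If $g$ is not constant and $t\|g'\|_{x,t}\gtrsim|g(x)|$, then $g$ has a zero within distance $O(t)$ of $x$.
\item[(iii)] Let $B>1$ and $0<t\le1/B$. The ratio $\|g\|_{x,t/B}\|g\|_{x,Bt}/\|g\|_{x,t}^2$ is $\gtrsim B$ if some $d_j^g(x)$ equals $t$, and is $\lesssim1$ if no $d_j^g(x)$ lies in $[t/B,Bt]$. The implied constants do not depend on $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{prod}, $\|g\|_{x,Bt}\gtrsim B^k\|g\|_{x,t}$ uniformly in $B\ge1$. The terms with $j<k$ in the definition of $\|g\|_{x,Bt}$ are at most $B^{k-1}\|g\|_{x,t}$. For a large constant $B$, the maximum is therefore attained at some $j\ge k$, and then $|g_j(x)|t^j\ge B^{-p}\|g\|_{x,t}$.

(ii) Suppose the nearest zero is at distance $\Delta\ge t$. Expanding $g(x+u)=g(x)\prod_z(1-u/(z-x))$ gives $t\|g'\|_{x,t}\lesssim|g(x)|\,t/\Delta$. Hence $\Delta\lesssim t$.

(iii) A factor $\max(t,d)$ of \eqref{prod2} contributes at least $1$ to the ratio. It contributes $B$ if $d=t$, and exactly $1$ if $d\notin[t/B,Bt]$.
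\end{proof}

We first solve a deterministic problem. An unknown polynomial $P$ satisfies $P\ge1$ on $\mathbb R$. A \emph{query} at $y\in[-2,2]$ returns a number within $\eta\sqrt{P(y)}$ of $P(y)$. Here $\eta>0$ is known and is at most a sufficiently small constant. No implied constant depends on $\eta$. Write
\[
N(x,t)=\|P\|_{x,t}\ge1,\qquad d_j(x)=d_j^P(x).
\]
The zeros of $P$ come in conjugate pairs, so $d_{2j-1}=d_{2j}$ for $1\le j\le q$.

After each stage we choose a polynomial $\wh P\ge1$ consistent with all answers so far, and we write $f=\wh P-P$. At a queried point, $|f|\le\eta(P^{1/2}+\wh P^{1/2})$. Thus $|\wh P^{1/2}-P^{1/2}|\le\eta$ and $|f|\le3\eta P^{1/2}$ there. For $a\in[-1,1]$ and $0<t\le1$, to \emph{probe} $(a,t)$ is to query $p+1$ equally spaced points spanning $[a-t,a+t]$. A probe ensures that
\begin{equation}\label{acc}
\|f\|_{a,t}\lesssim\eta\,N(a,t)^{1/2}.
\end{equation}

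Let $0\le K\le L\le p$ be even. We say that we are in \emph{state $(L,K)$} if we hold a short list $A\subset[-1,1]$ with the following property. For every $x\in[-1,1]$ there is a radius $r\in(0,1]$, not necessarily known to us, such that $r\lesssim d_{K+1}(x)$ and, with $R=N(x,r)$:
\begin{enumerate}
\item[(a)] $\|f\|_{x,t}\lesssim\eta N(x,t)$ for $r\le t\le1$;
\item[(b)] either $\|f\|_{x,r}\lesssim\eta R^{1/2}$, or there are $a\in A$ with $|x-a|=r$ and an integer $1\le h\le L/2$ such that
\begin{equation}\label{stair}
|f_j(a)|\,r^j\lesssim\begin{cases}\eta R^{1/2+j/(2h)},&j<h,\\ \eta R^{1/2},&j\ge h.\end{cases}
\end{equation}
\end{enumerate}

In the next three lemmas we are in state $(L,K)$ with $K\ge2$, and $m,K'$ are given by \eqref{m}. Put
\[
\rho(x)=d_{m+1}(x)=d_{K'+1}(x).
\]
The operator
\[
E_{a,h}=\prod_{j=h-m}^{h-1}\Big((y-a)\frac d{dy}-j\Big),
\]
in which negative $j$ are allowed, removes the least accurate terms in \eqref{stair}. Let $\mathcal Q_x$ be the short list consisting of $\wh P^{(m)}$ and the polynomials $(x-a)^{-m}E_{a,h}\wh P$ with $a\in A\setminus\{x\}$ and $1\le h\le L/2$.

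\begin{lemma}\label{euler}
Let $x\in[-1,1]$ have radius $r$. Some $Q\in\mathcal Q_x$ satisfies
\[
t^m\|Q-P^{(m)}\|_{x,t}\lesssim(\eta+t/r)\,N(x,t)\qquad\text{for all }0<t\le r.
\]
\end{lemma}

\begin{proof}
Let $\mathcal D=(d/dy)^m$ under the first alternative of (b), and $\mathcal D=(x-a)^{-m}E_{a,h}$ under the second. Put $Q=\mathcal D\wh P$. We claim that
\[
r^m\|\mathcal Df\|_{x,r}\lesssim\eta R^{m/K}.
\]
Under the first alternative this holds because $m/K\ge\frac12$. Under the second, $E_{a,h}$ multiplies each $(y-a)^j$ by a bounded factor, which vanishes for $h-m\le j<h$. The exponent of $R$ in \eqref{stair} is $\frac12$ for $j\ge h$. For $j\le h-m-1$ it is at most
\[
1-\frac{m+1}{2h}\le1-\frac{m+1}L\le\frac mK,
\]
by \eqref{m}. The claim now follows from \eqref{move}.

Since $r\lesssim d_{K+1}(x)$, formula \eqref{prod2} gives $N(x,t)\gtrsim R(t/r)^K$ for $t\le r$. As $m\le K$ and $N\ge1$,
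\[
t^m\|\mathcal Df\|_{x,t}\lesssim\eta\big(R(t/r)^K\big)^{m/K}\lesssim\eta N(x,t).
\]
It remains to compare $\mathcal DP$ with $P^{(m)}$ under the second alternative. Let $v(y)=(y-a)/(x-a)$, so that $\|v-1\|_{x,t}=t/r$. There are bounded numbers $c_i$ such that
\[
\mathcal DP-P^{(m)}=(v^m-1)P^{(m)}+\sum_{i<m}c_i(x-a)^{i-m}v^iP^{(i)}.
\]
Each term has norm $\lesssim t^{-m}(t/r)N(x,t)$.
\end{proof}

We now list candidates for the positions and widths of the clusters of zeros. Let $A'$ consist of $0$ and the points of $[-1,1]$ nearest to the zeros of the nonzero polynomials among $\wh P$, $\wh P^{(m)}$ and $E_{a,h}\wh P$, where $a\in A$ and $1\le h\le L/2$. For $x\in[-1,1]$, let $S(x)$ consist of the pairs
\[
\big(\tau,\|\wh P\|_{x,\tau}\big)\text{ with }\tau=d_i^{\wh P}(x),\qquad
\big(\tau,\max\{1,\tau^m\|Q\|_{x,\tau}\}\big)\text{ with }\tau=d_i^Q(x),
\]
where $0\ne Q\in\mathcal Q_x$ and $1\le i\le p+1$. These lists are short and are determined by the data.

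\begin{lemma}\label{list}
Let $x\in[-1,1]$.
\begin{enumerate}
\item[(i)] Some $a\in A'$ satisfies $|x-a|\lesssim\rho(x)$.
\item[(ii)] Let $m<j\le p+1$. Either $j$ is \emph{listed} at $x$, meaning that some $(\tau,V)\in S(x)$ has $\tau\asymp d_j(x)$ and $V\asymp N(x,\tau)$, or else $j\le K$ and $d_j(x)\lesssim\rho(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\rho=\rho(x)$ and take $Q$ from Lemma \ref{euler}. By that lemma and Lemma \ref{roots}(i), there is a constant $c\in(0,1)$ such that, for small $\eta$,
\begin{equation}\label{inner}
t^m\|Q\|_{x,t}\asymp t^{m+1}\|Q'\|_{x,t}\asymp N(x,t)\qquad\text{for }\rho\le t\le cr.
\end{equation}
By (a) and \eqref{move}, for any constant $c'>0$ and all $\eta$ that are small in terms of $c'$,
\begin{equation}\label{outer}
\|f\|_{x,t}\le\eta^{1/2}N(x,t)\le\tfrac12N(x,t)\qquad\text{for }c'r\le t\le1.
\end{equation}

(i) If $\rho=1$, take $a=0$. If $\rho\le cr$, then \eqref{inner} and Lemma \ref{roots}(ii) give a zero of $Q$ within $O(\rho)$ of $x$. If $cr<\rho<1$, then Lemma \ref{roots}(i) and \eqref{outer} give $\rho\|\wh P'\|_{x,\rho}\gtrsim N(x,\rho)\gtrsim\wh P(x)$, so $\wh P$ has such a zero. Projecting the zero onto $[-1,1]$ does not increase its distance from $x$.

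(ii) Write $d=d_j(x)$. Let $B$ be a constant that is large in terms of the constants in \eqref{inner} and Lemma \ref{roots}(iii). We show that $j$ is listed in each of three cases.

\emph{Case 1: $d>1/B$.} The pair $(1,\|\wh P\|_{x,1})$ serves.

\emph{Case 2: $d\le1/B$, and either $j>K$ or $d>cr/B$.} Here $d/B\ge c'r$ for a constant $c'$. By \eqref{outer}, $\|\wh P\|_{x,t}$ is within a factor $2$ of $N(x,t)$ on $[d/B,Bd]$. At $t=d$, the ratio in Lemma \ref{roots}(iii) is $\gtrsim B$ for $P$, and hence for $\wh P$. So some $d_i^{\wh P}(x)$ lies in $[d/B,Bd]$, and its pair serves.

\emph{Case 3: $B\rho\le d\le cr/B$.} Argue as in Case 2, with $Q$ and \eqref{inner} in place of $\wh P$ and \eqref{outer}. The factor $t^m$ cancels in the ratio.

Outside these cases we have $j\le K$ and $d<B\rho$.
\end{proof}

\begin{lemma}\label{step}
One further stage of $O(1)$ queries leads to state $(K,K')$.
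\end{lemma}

\begin{proof}
For all $a\in A'$, $(\tau,V)\in S(a)$ and $1\le h\le q$, probe $(a,\tau)$ and $(a,\tau V^{-1/(2h)})$. From now on, $f$ denotes the error of the new estimate.

Fix $a\in A'$. Let $\ell$ be the least even integer $\ge K'$ such that every even $j\in(\ell,p]$ is listed at $a$. By Lemma \ref{list}(ii), $\ell\le K$ and $p+1$ is listed. Because the distances come in equal pairs, every $d_j(a)$ with $j>\ell$ is represented by a pair in $S(a)$. Let $(\tau,V)$ be the pair for $d_{\ell+1}(a)$.

By \eqref{move}, the bound \eqref{acc} holds at $t=d_j(a)$ for each $j>\ell$. On $[d_j(a),d_{j+1}(a)]$, the function $N(a,t)$ is comparable to a multiple of $t^j$, and each $|f_i(a)|t^{i-j/2}$ is largest at an endpoint. Hence
\begin{equation}\label{top}
\|f\|_{a,t}\lesssim\eta N(a,t)^{1/2}\qquad\text{for }\tau\le t\le1.
\end{equation}

If $\ell=K'$, put $\tau_0=\tau$, so that $\tau_0\asymp\rho(a)$. If $\ell>K'$, put $h=\ell/2$ and $\tau_0=\tau V^{-1/\ell}$. In this case $\ell$ is not listed, so $d_\ell(a)\lesssim\rho(a)$. By \eqref{prod2},
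\[
N(a,t)\gtrsim V(t/\tau)^{2h}=(t/\tau_0)^{2h}\quad\text{for }t\le\tau,\qquad 1\le N(a,d_\ell(a))\asymp(d_\ell(a)/\tau_0)^{2h}.
\]
The second relation shows that again $\tau_0\lesssim\rho(a)$. The first, together with the probes at $\tau_0$ and $\tau$, gives for $\tau_0\le t\le\tau$
\begin{equation}\label{bottom}
\begin{aligned}
|f_j(a)|t^j&\le(t/\tau_0)^j\|f\|_{a,\tau_0}\lesssim\eta N(a,t)^{1/2+j/(2h)}&&(j<h),\\
|f_j(a)|t^j&\le(t/\tau)^h\|f\|_{a,\tau}\lesssim\eta N(a,t)^{1/2}&&(j\ge h).
\end{aligned}
\end{equation}

Now let $x\in[-1,1]$, let $a$ be a nearest point of $A'$, and take $r=\max(|x-a|,\tau_0)\le1$ as the new radius. By Lemma \ref{list}(i) and the Lipschitz property of $\rho$, we have $r\lesssim\rho(x)=d_{K'+1}(x)$. For $t\ge r$, the norms centered at $x$ and at $a$ are comparable. So (a) follows from \eqref{top} and \eqref{bottom}. If $r=\tau_0$ or $r\ge\tau$, the first alternative of (b) holds. Otherwise $r=|x-a|\in(\tau_0,\tau)$, and \eqref{bottom} gives the second alternative with $h\le K/2$.
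\end{proof}

We can now prove the theorem. In the first stage, probe $(0,1)$. This gives state $(2q_0,2q_1)$, with $A$ empty and $r=1$ for all $x$. By Lemma \ref{step}, stage $i$ ends in state $(2q_{i-1},2q_i)$. After $s(q)$ stages we have $K=0$. Then $r\lesssim d_1(x)$, so $N(x,r)\asymp P(x)$ by \eqref{prod}, and (a) yields
\begin{equation}\label{final}
|\wh P(x)-P(x)|\lesssim\eta P(x)\qquad\text{for all }x\in[-1,1].
\end{equation}

Put $\lm_0=\ea/\er$ and apply this to the polynomial
\[
P(y)=(1+y^2)^q\big(1+\lm(\theta)/\lm_0\big),\qquad\theta=2\arctan y.
\]
Run a second copy in parallel with $\theta=\pi+2\arctan y$. The two copies cover the circle and make at most $J=O(1)$ queries. Answer a query by replacing $\lm(\theta)$ with the average $\overline X$ of $\nu$ new observations at $\theta$. With $\beta=5^{-q/2}\eta$, the answer is valid if
\[
|\overline X-\lm(\theta)|\le\beta\sqrt{\lm_0(\lm_0+\lm(\theta))}.
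\]
Apply \eqref{chen} with this absolute margin and the relative margin $\beta\sqrt{\lm_0/(\lm_0+\lm(\theta))}$. The product of the margins is $\beta^2\lm_0$. So, given the past, each answer is invalid with probability less than $\delta/J$ once $\nu>3\ln(2J/\delta)/(\beta^2\lm_0)$. If no consistent $\wh P$ exists at some stage, stop and return zero. All the choices above are semialgebraic and can be made measurably.

Take $\eta$ to be a small constant times $\er$, and obtain $\wh\lm$ from $\wh P$ by inverting the formula for $P$. When all answers are valid, \eqref{final} gives $|\wh\lm-\lm|<\frac12\er(\lm_0+\lm)\le\max(\ea,\er\lm)$ everywhere. Since $\beta^2\lm_0\asymp\ea\er$, the size $J\nu$ is as stated. \qed

\section{Proof of Theorem \ref{lower}}

Let $\Gamma=(2^{q+1}\ea+2)/(1-\er)$. Call two polynomials $P,\wt P$ \emph{separated} if $P(x)>\Gamma(1+\wt P(x))$ for some real $x$, or if the same holds with their roles exchanged. For even $L\ge2$ and $1\le k\le L$, an \emph{$(L,k)$-family} is a finite nonempty set of pairwise separated polynomials $x^L+g(x)$ with $\deg g<k$, each strictly positive on $\mathbb R$. The \emph{class} of such a polynomial is the list of its coefficients of degree at least $L/2$.

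Consider the following game. A polynomial $P$ is drawn uniformly from a family. In each of $s$ stages, a player chooses at most $n$ real points $x$ and observes Poisson variables of means $P(x)$. If $s\ge1$, the class of $P$ is announced at the end of the first stage. The player wins by naming $P$ after the last stage. Let $\cH(s;L,k)$ be the statement that, for all $n$ and all $\zeta>0$, there is an $(L,k)$-family on which no strategy wins with probability above $\zeta$.

The statement $\cH(0;L,k)$ is true: take many polynomials $x^L+c$ with rapidly increasing constants $c>0$. To gain a stage, we hide a given family in a narrow minimum of a polynomial of at least the same degree. In the next two lemmas, $K$ and $L$ are even, $2\le K\le k\le L$, $k\ge L/2$, and $m$ is given by \eqref{m}.

\begin{lemma}\label{embed}
Let $\cF$ be a $(K,m)$-family. For all large $b$ there are an invertible affine map $u\mapsto x_b(u)$ and strictly positive polynomials $P_b$, $P\in\cF$, with the following properties.
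\begin{enumerate}
\item[(i)] The polynomial $P_b(x)-x^L$ has degree less than $k$, and the class of $P_b$ depends only on $b$.
\item[(ii)] As $b\to\infty$, $P_b(x_b(u))\to P(u)$ locally uniformly in $u$, and $P_b(0)\to\infty$.
\item[(iii)] If $P,\wt P\in\cF$ have the same class, then $|P_b^{1/2}-\wt P_b^{1/2}|\le C/(1+|u|)$ at $x_b(u)$, where $C$ does not depend on $b$ or $u$.
\item[(iv)] For all $P,\wt P\in\cF$, the difference $P_b(x)^{1/2}-\wt P_b(x)^{1/2}$ tends to $0$ locally uniformly in $x$ as $b\to\infty$. For fixed $b$, it tends to $0$ as $|x|\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Subtract from $y^L$ its Taylor polynomial of degree $K-1$ at $1$. The remainder is $(y-1)^KG(y)$, where
\[
G(y)=K\binom LK\int_0^1(1-t)^{K-1}\big(1+t(y-1)\big)^{L-K}\,dt.
\]
Since $L-K$ is even, $G$ is a strictly positive polynomial of degree $L-K$. Put $h=L/2$ and $\sigma=(G(1)b^L)^{-1/K}$, and link three variables by
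\[
y=x/b=1+\sigma u.
\]
This defines $x_b(u)$. By \eqref{mb}, $0\le h-m\le(L-K)/2$. For $P(u)=u^K+g(u)$ in $\cF$, define
\[
P_b(x)=b^L(y-1)^KG(y)+y^{h-m}g(u)=u^K\,\frac{G(y)}{G(1)}+y^{h-m}g(u).
\]
As a polynomial in $x$, the first term is $x^L$ plus terms of degree less than $K$, and the second term has degree less than $h$. This proves (i). The first part of (ii) holds because $\sigma\to0$.

Constants in the rest of this proof may depend on $\cF$ and $L$, but not on $b$. When $|u|$ exceeds a large constant, the second term of $P_b$ is at most half the first in absolute value. For the remaining $u$, $P_b$ converges uniformly to $P>0$. Hence, for large $b$ and all real $x$,
\[
P_b(x)\ge c\,(1+|u|)^K(1+|y|)^{L-K}
\]
with $c>0$. This proves positivity. It also proves the second part of (ii), since $u=-1/\sigma$ at $x=0$. Moreover, for $\wt P=u^K+\wt g$,
\[
\big|P_b(x)^{1/2}-\wt P_b(x)^{1/2}\big|\le\frac{C\,|y|^{h-m}\,|g(u)-\wt g(u)|}{(1+|u|)^{K/2}(1+|y|)^{(L-K)/2}}.
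\]
If the classes agree, then $\deg(g-\wt g)\le K/2-1$, and (iii) follows. In general $\deg(g-\wt g)\le m-1$, so for fixed $b$ the bound is $O(1/|x|)$. For bounded $x$ we have $|y|=O(1/b)$, and $|u|$ is of order $b^{L/K}$. The bound is then $O(b^\kappa)$, where
\[
\kappa=m-h+\Big(m-1-\frac K2\Big)\frac LK=(m-1)\frac{K+L}K-(L-1)<0
\]
by \eqref{m}. This proves (iv).
\end{proof}

\begin{lemma}\label{gain}
$\cH(s;K,m)$ implies $\cH(s+1;L,k)$.
\end{lemma}

\begin{proof}
Poisson laws of means $\alpha$ and $\alpha'$ have Hellinger affinity $\exp\{-(\sqrt\alpha-\sqrt{\alpha'})^2/2\}$. Their total variation distance is therefore at most $|\sqrt\alpha-\sqrt{\alpha'}|$.

Given $n$ and $\zeta$, take $\cF$ from $\cH(s;K,m)$. Put $\xi=\zeta/(n(s+1))$. Fix an integer $T\ge n/\zeta$ and a number $U$ with $C/(1+U)\le\xi$, where $C$ comes from Lemma \ref{embed}(iii). Starting from $X_0=0$, choose $b_1,X_1,\dots,b_T,X_T$ in this order, with $X_i$ increasing. By Lemma \ref{embed}(ii) and (iv), they can be taken so large that, for $b=b_i$ and all $P,\wt P\in\cF$,
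\begin{align}
|P_b(x_b(u))^{1/2}-P(u)^{1/2}|&\le\xi\qquad\text{for }|u|\le U,\label{near}\\
|P_b(x)^{1/2}-\wt P_b(x)^{1/2}|&\le\xi\qquad\text{unless }X_{i-1}<|x|<X_i.\label{blind}
\end{align}
By the two parts of Lemma \ref{embed}(ii), we may also require the polynomials $P_{b_i}$ to be separated from each other and from those with smaller index. The polynomials $P_{b_i}$, for $P\in\cF$ and $1\le i\le T$, then form an $(L,k)$-family.

Consider a strategy with $s+1$ stages for this family. By conditioning on its randomization, we may assume that it is deterministic. The sets $\{X_{i-1}<|x|<X_i\}$ are disjoint, so at most $n$ of them contain a point of the first stage. Fix any other index $i$ and put $b=b_i$.

We play the $s$-stage game on $\cF$, with unknown $P$, by simulating the given strategy on $P_b$. Generate the answers of its first stage from $P^\circ_b$, where $P^\circ$ is a fixed member of $\cF$. Announce the class determined by $b$. Each later simulated stage uses one real stage. A request at $x_b(u)$ with $|u|\le U$ is answered by a real observation at $u$. A request with $|u|>U$ is answered by generating a variable from $P^*_b$, where $P^*$ is a fixed representative of the class of $P$. This is legitimate because no such answer is needed before the end of the first real stage, when the class of $P$ is announced.

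By \eqref{blind}, \eqref{near} and Lemma \ref{embed}(iii), each simulated answer is within $\xi$ in total variation of an observation from $P_b$. Couple the answers one at a time. It follows that, given the index $i$, the strategy wins with probability at most $\zeta+n(s+1)\xi=2\zeta$. Its overall probability of winning is at most $2\zeta+n/T\le3\zeta$, and $\zeta$ was arbitrary.
\end{proof}

We turn to the theorem. Write $s=s(q)$ and $m_1=2q$. For $1\le i<s$, let $m_{i+1}$ be the value of $m$ for $(L,K)=(2q_{i-1},2q_i)$. By \eqref{m} and \eqref{mb}, $\max(2q_i,q_{i-1})\le m_i\le2q_{i-1}$ for $1\le i\le s$. So Lemma \ref{gain} gives
\[
\cH(s-i-1;\,2q_i,\,m_{i+1})\ \Longrightarrow\ \cH(s-i;\,2q_{i-1},\,m_i),\qquad i=s-1,\dots,1.
\]
Since $\cH(0;2q_{s-1},m_s)$ holds, so does $\cH(s-1;2q,2q)$.

Given a scheme of size $n$ with at most $s-1$ stages, and given $\zeta>0$, take the corresponding $(2q,2q)$-family. Choose $\Lambda>0$ so that every two members are separated at a point of $[-\Lambda,\Lambda]$. Put
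\[
\lm_P(\theta)=(1+y^2)^{-q}P(\Lambda y),\qquad y=\tan(\theta/2).
\]
This is a form of degree $2q$ in $\cos(\theta/2)$ and $\sin(\theta/2)$, so it belongs to $\cT_q$. An observation at $\theta\ne\pi$ can be obtained by thinning an observation of mean $P(\Lambda y)$. At $\theta=\pi$ the mean is $\Lambda^{2q}$ for every $P$. Thus the scheme can be run within the game.

If one number meets the mixed criterion for two means $\alpha$ and $\alpha'$, then $(1-\er)\alpha<2\ea+2\alpha'$. Since $(1+y^2)^{-q}\ge2^{-q}$ for $|y|\le1$, the choice of $\Gamma$ shows that no function $\wh\lm$ satisfies \eqref{crit} for two different $\lm_P$. A successful estimate therefore identifies $P$. Hence the scheme succeeds with probability at most $\zeta$ for some $\lm_P$. \qed

\section{Proof of Theorem \ref{golden}}

Put $z_i=q_{i-1}q_i/(q_{i-1}+q_i)$. Then $z_i\ge q_i/2$, and \eqref{rec} gives $|q_{i+1}-z_i|\le1$. We may assume that $q\ge10$. Let $I$ be the last index with $q_I\ge10$. Since $q_{I+1}\le9$, we have $q_I\le20$. Since $q_{i+1}\le q_{i-1}/2$, we also have $I<s(q)\le I+9$.

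Let $v_i=1/q_i+1/(\varphi q_{i-1})$. Then $v_1=\varphi/q$ and $\frac1{20}\le v_I\le\frac15$. The identity $\varphi=1+1/\varphi$ gives $\varphi v_i=1/z_i+1/(\varphi q_i)$. Hence, for $1\le i<I$,
\[
|v_{i+1}-\varphi v_i|=\Big|\frac1{q_{i+1}}-\frac1{z_i}\Big|\le\frac{\varphi v_i}{q_{i+1}}.
\]
In particular $v_{i+1}\ge1.4\,v_i$, so $\sum_{i=1}^I1/q_i\le\sum_{i=1}^Iv_i<1$. The product of the ratios $v_{i+1}/(\varphi v_i)$ is therefore between two positive absolute constants. The same is then true of $\varphi^I/q$, which proves the first assertion.

If $\lm$ is a nonnegative polynomial of degree at most $d$ on $[-1,1]$, then $\lm(\cos\theta)\in\cT_d$. So $s(d)$ stages suffice. For the lower bound, repeat the end of the proof of Theorem \ref{lower} with $q=\lfloor d/2\rfloor$ and $\lm_P(y)=P(\Lambda y)$. \qed

\section{Proof of Theorem \ref{formula}}

The last stage rests on the following interpolation identity.

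\begin{lemma}\label{fejer}
Let $w\in\cT_q$ be strictly positive. There are distinct points $\theta_1,\dots,\theta_D$, with trigonometric Lagrange basis $T_1,\dots,T_D$ of order $q$, such that the functions $\psi_i=T_i\sqrt{w(\theta_i)/w}$ satisfy $\sum_i\psi_i^2\equiv1$. Moreover, there is a set $\Theta$ of at most $4D^3$ points such that $\sup|S|\le2\max_\Theta|S|$ for every linear combination $S$ of the $\psi_i$.
\end{lemma}

\begin{proof}
Choose the points to maximize the absolute value of the interpolation determinant divided by $\prod_iw(\theta_i)^{1/2}$. By Cramer's rule, $|\psi_i|\le1=\psi_i(\theta_i)$, so $\psi_i'(\theta_i)=0$. The trigonometric polynomial $w(1-\sum_i\psi_i^2)$ has order at most $2q$ and has $2q+1$ double zeros. It therefore vanishes identically.

Each $\psi_i$ is nonconstant, and its derivative vanishes only where $2T_i'w-T_iw'$ does, which is at no more than $4q$ points. So $\psi_i$ has total variation at most $8q$, and the closed curve $\psi=(\psi_1,\dots,\psi_D)$ has length less than $4D^2$. Choose $\Theta$ so that every point of the curve is within $1/(2D)$ of $\psi(\Theta)$. If $S=\sum_iZ_i\psi_i$, then $Z_i=S(\theta_i)$, so the vector $Z$ has Euclidean norm at most $\sqrt D\sup|S|$. Hence $\sup|S|\le\max_\Theta|S|+\frac12\sup|S|$.
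\end{proof}

Put $\lm_0=\ea/\er$. Run the scheme of Theorem \ref{upper} with absolute margin $\lm_0/6$, relative margin $1/6$ and failure probability $\delta/2$. Its size is at most the second term of the stated formula. Choose $\lm^*\in\cT_q$ for which its output meets these margins, taking $\lm^*=0$ if there is none. Put $w=\frac75(\lm_0+\lm^*)$. If this pilot scheme succeeds, then $|\lm-\lm^*|\le(2\lm_0+\lm+\lm^*)/6$, and so
\[
\lm_0+\lm\le w\le2(\lm_0+\lm).
\]
We condition on a pilot outcome for which this holds.

Take $\nu=\lceil48\ln(16D^3/\delta)/(\ea\er)\rceil$ observations at each point $\theta_i$ of Lemma \ref{fejer}. Let $Y_i$ be their sum, and return $\wh\lm=\sum_iT_iY_i/\nu$. The function $S=(\wh\lm-\lm)/\sqrt w$ is a linear combination of the $\psi_i$. For fixed $\theta$,
\[
\nu\sqrt{\lm_0}\,S(\theta)=\sum_ic_i\big(Y_i-\nu\lm(\theta_i)\big),\qquad c_i=\psi_i(\theta)\sqrt{\lm_0/w(\theta_i)}.
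\]
Here $|c_i|\le1$ and $\sum_ic_i^2\lm(\theta_i)\le\lm_0$. For $t\ge0$ and $|c|\le1$ we have $e^{tc}-1-tc\le c^2(e^t-1-t)$. So this sum and its negative have logarithmic moment generating functions at most $\nu\lm_0(e^t-1-t)$. With $\beta=\er/4$, the Chernoff bound gives
\[
\Pr\{|S(\theta)|\ge\beta\sqrt{\lm_0}\}\le2\exp(-\nu\lm_0\beta^2/3)\le\frac\delta{8D^3}.
\]
Take a union bound over $\Theta$. With probability at least $1-\delta/2$, at every point,
\[
|\wh\lm-\lm|<2\beta\sqrt{\lm_0w}\le4\beta\max(\lm_0,\lm)=\max(\ea,\er\lm).
\]
This proves the first assertion.

For the second, let $F(\theta)=D^{-1}(1+2\sum_{j=1}^q\cos j\theta)$. Then $|F|\le F(0)=1$, and $F$ has mean square $1/D$. For $\er\le\frac18$, the function $\mu_\alpha(\theta)=\lm_0+4\ea F(\theta-\alpha)$ is at least $\lm_0/2$. No estimate succeeds for both $\mu_\alpha$ and the constant $\lm_0$, because at $\theta=\alpha$ we have $(1+4\er)(1-\er)\lm_0\ge(1+\er)\lm_0$.

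For one observation at $\theta$, the relative entropy of the law under $\lm_0$ with respect to the law under $\mu_\alpha$ is at most
\[
\frac{(\mu_\alpha(\theta)-\lm_0)^2}{\mu_\alpha(\theta)}\le32\,\ea\er F(\theta-\alpha)^2.
\]
By the chain rule and averaging over $\alpha$, the relative entropy of the whole experiment is at most $32n\ea\er/D$ for some $\alpha$. The Bretagnolle--Huber inequality \cite{BH} states that the two error probabilities of a test between laws of relative entropy $H$ sum to at least $\frac12e^{-H}$. Hence $2\delta\ge\frac12\exp(-32n\ea\er/D)$, which is the stated bound. \qed

\end{document}
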